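# Finite Length and an o(1/k) Rate for the Proximal Point Algorithm with Tame Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point algorithm for a maximal monotone operator on a Euclidean space. The operator is assumed to have a zero and to be tame, meaning that bounded pieces of its graph are definable in an o-minimal structure. For nondecreasing parameters and summable relative errors, we prove that the sequence of iterates has finite length. This extends the Łojasiewicz–Kurdyka length theorem from gradient dynamics to monotone operators with no potential. It follows that the residual of the last iterate is $o(1/k)$, whereas without tameness the classical rate $o(1/\sqrt{k})$ is sharp already in the plane.

Semialgebraic and subanalytic operators always satisfy a local Hölder error bound with some exponent $\gamma\in(0,1)$. For these operators and bounded parameters, we obtain the rates $O(k^{-\gamma/(1-\gamma)})$ for the iterates and $O(k^{-1/(1-\gamma)})$ for the residual. These are the squares of the known bounds. The same results hold for the iterates of averaged maps with a fixed point, under the same tameness assumptions.

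As an application, consider any nuclear norm minimization problem that has a KKT point. With bounded nondecreasing parameters, the primal-dual algorithm of Liu, Sun and Toh reduces infeasibility and the duality gap at the rate $O(k^{-1-\varrho})$ for some $\varrho>0$, without uniqueness or strict complementarity. The constants depend on the instance and on the run.

**Key words.** Proximal point method, monotone operator, o-minimal structure, finite length, last-iterate convergence, nuclear norm minimization.

**AMS subject classification.** 03C64, 47H05, 65K05, 90C22, 90C25.

## 1 Introduction

Let $\mathbb R^n$ carry the standard inner product and norm, and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a maximal monotone operator with $Z:=T^{-1}(0)\neq\emptyset$. Given parameters

$$0<\lambda_0\le\lambda_1\le\cdots,\tag{1}$$

the proximal point algorithm (PPA) with Rockafellar's relative error criterion [22] generates a sequence $\{z^k\}$ such that

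$$p^k:=(I+\lambda_kT)^{-1}(z^k),\qquad \|z^{k+1}-p^k\|\le\delta_k\|z^{k+1}-z^k\|,\qquad \delta_k\ge0,\quad\sum_k\delta_k<\infty.\tag{2}$$

We call $v^k:=(z^k-p^k)/\lambda_k\in T(p^k)$ the residual, and we write $t_k:=\sum_{i<k}\lambda_i$.

Our starting point is the work of Liu, Sun and Toh [20] on the nuclear norm minimization (NNM) problem

$$\min\big\{\|X\|_*\ :\ \mathcal A(X)\in b+\mathcal Q,\ X\in\mathbb R^{n_1\times n_2}\big\},\tag{3}$$

where $\mathcal A$ is linear and $\mathcal Q$ is the product of a zero cone and a second order cone. They apply the PPA in a primal, a dual and a primal-dual form. For each form they prove a linear rate when the inverse of the corresponding operator is Lipschitz continuous at the origin. They also report that the two versions of the primal-dual form behave much like the other two forms [20, Remark 5.1].

Conditions for linear convergence have since been studied in depth; see [5, 6] for nuclear norm problems and [14] for semidefinite programming. Such conditions can fail, and primal-dual methods can be slow near degenerate solutions [15].

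Without these conditions, the known theory separates the three forms. Consider exact steps with constant $\lambda_k$.

The primal and dual operators are subdifferentials. For a subdifferential the residual is $O(1/k)$ [3] and the iterates have finite length [7]. For tame functions, finite length and sharp rates follow from the gradient inequality of Łojasiewicz [21] and Kurdyka [17].

The primal-dual operator is in general not a subdifferential, and the general bound on the residual is only $o(1/\sqrt k)$ [3, 9]; see [4] for inexact steps. The exponent $1/2$ is sharp for a fixed operator in infinite dimension [9], and over planar operators that depend on the number of iterations [12]. Under a Hölder error bound with exponent $\gamma<1$, the known rate for the iterates is $O(k^{-\gamma/(2(1-\gamma))})$ [2, 18]. The resulting residual bound $O(k^{-1/(2(1-\gamma))})$ is not summable when $\gamma\le1/2$. The rate $O(1/k)$ can be reached by changing the algorithm [16, 19].

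We show that this gap disappears for each fixed tame operator, with no change to the algorithm. There are three main results.

1. If $T$ is tame, every sequence satisfying (1)–(2) has finite length, and $\|v^k\|=o(1/t_{k+1})$ (Theorem 3.1). Tameness cannot be dropped, even for $C^1$ operators on $\mathbb R^2$ (Proposition 3.2).
2. If $T$ is polynomially tame, for example semialgebraic, then
$$\|v^k\|\le C\,\mathrm{dist}(z^i,Z)/(t_{k+1}-t_i)$$
for all large $i$ and all $k\ge i$. For bounded parameters this squares the Hölder rates above (Theorem 3.2).
3. Both results also hold for iterations of averaged maps. They apply to the primal-dual form for (3) and to the standard splitting methods with semialgebraic data (Section 4).

The obstacle to finite length is slow rotation, and there is no potential to which a gradient inequality could be applied. Our substitute is an inequality for six points of a monotone graph. In the spirit of Korn's inequality, it says that a frequency of rotation cannot vary without causing dissipation. Tameness forces arbitrarily slow rotations to occur in families of varying frequency, so they are damped. Faster rotations are damped by the proximal step itself. Selecting a definable curve of worst configurations and using its bounded variation is an idea taken from Kurdyka [17]. Here the configurations are triples of points of the graph.

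Section 2 contains the estimates on the graph of $T$. Section 3 analyzes the iterates, Section 4 gives the applications, and Section 5 lists some open questions.

## 2 Tame monotone operators

### 2.1 Definable sets

We refer to [10] for o-minimal structures on the real field. We call $T$ *tame* if the intersections of its graph with all closed balls are definable in one o-minimal structure. We call $T$ *polynomially tame* if that structure can be taken polynomially bounded. Operators with semialgebraic or subanalytic graph are polynomially tame. General tame operators may also involve the exponential and the logarithm.

We use the following standard facts [10].

**(D1)** A set described by a first-order formula in definable sets is definable. From a definable family of nonempty sets one can select elements that depend definably on the parameter.

**(D2)** For a definable family of real functions on subsets of $\mathbb R$, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone. Hence, in a definable family of vector-valued maps of one variable, the total variation of each map is at most a fixed constant times the diameter of its range.

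**(D3)** A definable function $f$ on a half-line $(a,\infty)$ is eventually $C^1$ and monotone. If the structure is polynomially bounded and $f>0$, then $f(\tau)\sim c\tau^q$ as $\tau\to\infty$ for some $c>0$ and $q\in\mathbb R$.

In this section $T$ is tame, and $R>0$ is at least the norm of some zero of $T$. We work with the compact definable set

$$G:=\{(x,v):\ v\in T(x),\ \|x\|\le R,\ \|v\|\le R\}.$$

For $s>0$, let $Z(s)$ be the set of all $x$ such that $(x,v)\in G$ for some $\|v\|\le s$. This set is nonempty and compact. The following lemma is a simple instance of the length estimates for tame moving sets in [8].

**Lemma 2.1.** *The numbers $\zeta_j:=\max_{x\in Z(2^{-j})}\mathrm{dist}(x,Z(2^{-j-1}))$, $j\in\mathbb Z$, have a finite sum.*

**Proof.** Select definably a point $x(s)\in Z(s)$ farthest from $Z(s/2)$. Then $\zeta_j\le\|x(2^{-j})-x(2^{-j-1})\|$, and $x(\cdot)$ has finite variation by (D2). □

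### 2.2 A six-point inequality

A *triple* is an element $P=((x_i,v_i))_{i=0}^2$ of $G^3$. Write $\mathbf x=(x_0,x_1,x_2)$ and $\mathbf v=(v_0,v_1,v_2)$, with indices taken modulo 3. The norm of a tuple of vectors is the largest norm of its members. Define the *defect* and the *circulation* by

$$\Delta(P):=\sum_{i<j}\langle v_i-v_j,x_i-x_j\rangle,$$

$$\Gamma(\mathbf x,\mathbf v):=\sum_i\langle v_i,x_{i+1}-x_{i-1}\rangle=\langle v_1-v_0,x_2-x_0\rangle-\langle v_2-v_0,x_1-x_0\rangle.$$

The form $\Gamma$ is bilinear, is invariant under a common translation of the $x_i$, and satisfies $|\Gamma(\mathbf x,\mathbf v)|\le6\|\mathbf x\|\|\mathbf v\|$.

The sum $\langle v_1-v_0,x_2-x_0\rangle+\langle v_2-v_0,x_1-x_0\rangle$ is a signed sum of the three nonnegative terms of $\Delta(P)$. Therefore

$$|\Gamma(\mathbf x,\mathbf v)|\ge2|\langle v_1-v_0,x_2-x_0\rangle|-\Delta(P).\tag{4}$$

**Lemma 2.2.** *Any two triples $P,P'$ satisfy*

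$$|\Gamma(\mathbf x,\mathbf v')-\Gamma(\mathbf x',\mathbf v)|\le\Delta(P)+\Delta(P')+6\|\mathbf x'-\mathbf x\|\,\|\mathbf v'-\mathbf v\|.\tag{5}$$

**Proof.** By monotonicity, $S_\pm:=\sum_i\langle v'_{i\pm1}-v_i,\,x'_{i\pm1}-x_i\rangle\ge0$. Expanding gives

$$S_+-S_-=\Gamma(\mathbf x,\mathbf v')-\Gamma(\mathbf x',\mathbf v),\qquad S_++S_-=\Delta(P)+\Delta(P')+\sum_{i\ne j}\langle v_i'-v_i,x_j'-x_j\rangle.$$

Now use $|S_+-S_-|\le S_++S_-$. □

For the rest of the paper, set

$$\beta:=\frac1{100(n+1)^2},\qquad\eta:=\frac\beta{128}.$$

**Definition 2.1.** Let $\nu,\tau,\ell>0$. A triple $P$ is a *$(\nu,\tau,\ell)$-vortex* if

$$\|v_i\|\le\nu,\quad\|x_i-x_0\|\le\nu\tau\quad(i=0,1,2),\qquad|\Gamma(\mathbf x,\mathbf v)|\ge\eta\nu^2\tau,\tag{6}$$

and $\ell\,\Delta(P)\le\nu^3\tau^2$. It is *strong* if $|\Gamma(\mathbf x,\mathbf v)|\ge2\eta\nu^2\tau$. The *shape* of a triple satisfying (6) is $(\hat{\mathbf x},\hat{\mathbf v})$, where $\hat x_i:=(x_i-x_0)/(\nu\tau)$ and $\hat v_i:=v_i/\nu$.

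A shape has norm at most 1. A strong $(\nu,h,\ell)$-vortex is a $(\nu,\tau,\ell)$-vortex for every $\tau\in[h,2h]$. In a weakly damped rotation, $\nu$ corresponds to the speed, $\tau$ to the period, and $\ell$ to the distance travelled before the damping takes effect.

**Lemma 2.3.** *Let $K\ge1$ and $h,\nu_*,\ell>0$. For each $\tau\in[h,2h]$, let $P(\tau)$ be a $(\nu(\tau),\tau,\ell)$-vortex. Assume that on $[h,2h]$:*

- *$\nu(\cdot)$ is monotone with values in $[\nu_*,K\nu_*]$;*
- *the shape has variation at most $\eta/200$;*
- *$x_0(\cdot)$ has variation at most $V$.*

*Then $\ell\le C_K(V+\nu_*h)$, where $C_K:=10^5K^5/\eta^2$.*

**Proof.** Divide $[h,2h]$ into $M$ equal parts. The three maps in the statement have variations bounded by $K\nu_*$, $\eta/200$ and $V$. For each map, fewer than $M/4$ parts carry an increment larger than $4/M$ times its bound. Choose a part $[\tau,\tau']$ on which none of the three does, and mark the data at $\tau'$ with primes. Then

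$$\Gamma(\mathbf x,\mathbf v')-\Gamma(\mathbf x',\mathbf v)=\nu\nu'\big[(\tau-\tau')\Gamma(\hat{\mathbf x},\hat{\mathbf v})+\tau\Gamma(\hat{\mathbf x},\hat{\mathbf v}'-\hat{\mathbf v})-\tau'\Gamma(\hat{\mathbf x}'-\hat{\mathbf x},\hat{\mathbf v})\big].$$

The bracket has absolute value at least $\eta h/M-24\eta h/(50M)\ge\eta h/(2M)$. Since $v_i=\nu\hat v_i$ and $x_i=x_0+\nu\tau\hat x_i$, we also have

$$\|\mathbf v'-\mathbf v\|\le5K\nu_*/M,\qquad\|\mathbf x'-\mathbf x\|\le10K(V+\nu_*h)/M.$$

Each defect is at most $4K^3\nu_*^3h^2/\ell$. Thus (5) gives

$$\frac{\eta\nu_*^2h}{2M}\le\frac{8K^3\nu_*^3h^2}{\ell}+\frac{300K^2\nu_*(V+\nu_*h)}{M^2}.$$

Take $M=\lceil1200K^2(V+\nu_*h)/(\eta\nu_*h)\rceil$. The last term is then at most half of the left side. Hence $\ell\le32K^3\nu_*hM/\eta\le C_K(V+\nu_*h)$. □

### 2.3 Vortices of a tame operator

We first show that, at a given speed and in a given ball, only boundedly many scales matter.

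**Proposition 2.1.** *There is a constant $C$, depending only on $G$, with the following property. Let $B$ be a closed ball of radius $r$, let $\nu>0$, and let $\mathcal H$ be a finite set of integer powers of 2, all at most $r/\nu$. Suppose that for each $h\in\mathcal H$ there is a strong $(\nu,h,\ell_h)$-vortex with $x_0\in B$. Then*

$$\sum_{h\in\mathcal H}\ell_h\le C\Big(r+\max_{h\in\mathcal H}\ell_h\Big).$$

Here and below, an empty maximum or supremum is 0.

**Proof.** The triples that satisfy (6) and have $x_0\in B$ form a compact set that depends definably on $(B,\nu,\tau)$. Whenever it is nonempty, select definably a member $P(\tau)$ of least defect. For $h\in\mathcal H$ and $\tau\in[h,2h]$, this member exists and is a $(\nu,\tau,\ell_h)$-vortex.

By (D2), the variations in $\tau$ of its shape and of its point $x_0$ are at most $C'$ and $C'r$, with $C'$ independent of $B$ and $\nu$. So the shape has variation greater than $\eta/200$ on at most $200C'/\eta$ of the intervals $[h,2h]$. These scales contribute at most $(200C'/\eta)\max_h\ell_h$. By Lemma 2.3 with $K=1$, the other scales contribute at most $C_1(C'r+2r)$. □

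The next result controls a single large scale.

**Proposition 2.2.** *(a) There are $L,\tau_0>0$ and a nonincreasing function $\psi:[\tau_0,\infty)\to[0,\infty)$ with $\int_{\tau_0}^\infty\psi(\tau)\,d\tau/\tau<\infty$ such that every $(\nu,\tau,\ell)$-vortex with $\tau\ge\tau_0$ and $\nu\ge\tau^{-3}$ satisfies*

$$\ell\le L\nu\tau+\psi(\tau).$$

*(b) Let $T$ be polynomially tame and let $\bar z\in\mathbb R^n$. There are $C,\tau_1>0$ such that every $(\nu,\tau,\ell)$-vortex with $\tau\ge\tau_1$ satisfies*

$$\ell\le C(\|x_0-\bar z\|+\nu\tau).$$

**Proof.** (a) Set $L:=2C_{16}$. Let $\psi_0(\tau)\in[0,\infty]$ be the supremum of $\ell$ over all $(\nu,\tau,\ell)$-vortices with $\nu\ge\tau^{-3}$ and $\ell\ge L\nu\tau$. The function $\psi:=\min\{\psi_0,1\}$ is definable. If it is eventually zero, we are done. Otherwise, for large $\tau$ select definably such a vortex $P(\tau)$, with parameters $\nu(\tau)$ and $\ell(\tau)\ge\psi(\tau)/2$.

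From $\eta\nu^2\tau\le|\Gamma|\le6R\nu$ we get

$$\tau^{-3}\le\nu(\tau)\le6R/(\eta\tau).$$

The definable function $d\log\nu/d\log\tau$ has a limit, and by l'Hôpital's rule the limit lies in $[-3,-1]$. So for large $h$, the function $\nu$ decreases on $[h,2h]$ by a factor of at most 16.

By (D2), the shape and $x_0$ have finite total variation. In particular the variation of the shape on $[h,2h]$ tends to zero. Let $V_h$ be the variation of $x_0$ on $[h,2h]$. For large $h$, apply Lemma 2.3 with $K=16$, $\nu_*=\nu(2h)$ and $\ell_*:=\inf_{[h,2h]}\ell(\cdot)\ge L\nu_*h$. It gives $\ell_*\le C_{16}V_h+\ell_*/2$. Hence

$$\inf_{[h,2h]}\psi\le4C_{16}V_h.$$

The right side is summable over large powers of 2. Since $\psi$ is eventually monotone, it decreases to zero and has the stated integrability. In particular $\psi=\psi_0$ eventually, which proves (a).

(b) Let $g(\tau)\in[0,\infty]$ be the supremum of $\ell/(\|x_0-\bar z\|+\nu\tau)$ over all vortices at scale $\tau$. If the claim fails, then $g(\tau)\to\infty$ by definability. We can then select vortices definably so that

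$$\ell(\tau)/y(\tau)\to\infty,\qquad y(\tau):=\|x_0(\tau)-\bar z\|+\nu(\tau)\tau.$$

By (D3), there is $K$ such that, for large $h$, both $\nu$ and $y$ are monotone on $[h,2h]$ and vary there by a factor of at most $K$. By (D2), the variation of the shape on $[h,2h]$ tends to zero, and that of $x_0$ is $O(y(h))$. Lemma 2.3 gives $\inf_{[h,2h]}\ell(\cdot)=O(y(h))$, a contradiction. □

## 3 The proximal point algorithm and averaged iterations

We treat two schemes together.

**(PPA)** The sequence satisfies (1) and (2).

**(AV)** $z^{k+1}=N(z^k)$, where $N:\mathbb R^n\to\mathbb R^n$ has a fixed point and is $\alpha$-averaged. This means that $N=(1-\alpha)I+\alpha N_0$ with $N_0$ nonexpansive and $0<\alpha<1$. In this case we set $T:=I-N$, $\lambda_k:=1$, $p^k:=z^k$ and $v^k:=T(z^k)$.

In both cases $T$ is maximal monotone, $v^k\in T(p^k)$, and

$$z^{k+1}=z^k-\lambda_kv^k+e^k.$$

In (AV), $e^k=0$ and we put $\epsilon_k:=0$. In (PPA), $e^k=z^{k+1}-p^k$ and we put $\epsilon_k:=\delta_k/(1-\delta_k)$. After discarding finitely many iterations, we may and do assume that

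$$\|e^k\|\le\epsilon_k\lambda_k\|v^k\|,\qquad\epsilon_k\ge0,\qquad\sum_k\epsilon_k\le\tfrac12.\tag{7}$$

Tameness is not used in Sections 3.1 and 3.2.

### 3.1 Basic estimates

**Lemma 3.1.** *Let $i\le k$, $z^*\in Z$ and $w\in T(x)$. Then*

$$\|z^k-\lambda_kv^k-x\|\le\|z^k-x\|+\lambda_k\|w\|,\tag{8}$$

$$\|z^k-z^*\|\le2\|z^i-z^*\|,\qquad\|v^k\|\le2\|v^i\|.\tag{9}$$

**Proof.** In (AV), all three bounds follow from the nonexpansiveness of $N$.

In (PPA), (8) holds because the resolvent is nonexpansive and maps $x+\lambda_kw$ to $x$. Its firm nonexpansiveness gives $\lambda_k\|v^k\|\le\|z^k-z^*\|$. So $\|z^{k+1}-z^*\|\le(1+\epsilon_k)\|z^k-z^*\|$, which yields the first bound in (9).

Next, $p^k-p^{k+1}=\lambda_{k+1}v^{k+1}-e^k$. Monotonicity and (1) give

$$\langle v^k-v^{k+1},v^{k+1}\rangle\ge-\epsilon_k\|v^k\|\,\|v^k-v^{k+1}\|,$$

and therefore

$$\|v^{k+1}\|^2+\tfrac12\|v^{k+1}-v^k\|^2\le(1+2\epsilon_k^2)\|v^k\|^2.\tag{10}$$

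This yields the second bound in (9). □

By Lemma 3.1, we can fix $R$ so that the ball of radius $R$ about the origin contains a zero of $T$ and all the vectors $z^k$, $z^k-\lambda_kv^k$ and $v^k$. Then $(p^k,v^k)\in G$ for all $k$.

A *block of speed $\nu>0$* is a nonempty finite set $I$ of consecutive indices with $\nu/4\le\|v^k\|\le\nu$ for $k\in I$. Its *duration* is $D:=\sum_{k\in I}\lambda_k$. Divide $[0,D)$ into consecutive half-open intervals, called *steps*, of lengths $\lambda_k$, $k\in I$. Let $p(t)$, $v(t)$, $\lambda(t)$ equal $p^k$, $v^k$, $\lambda_k$ on step $k$. Put

$$\mu(s,t):=\langle v(s)-v(t),p(s)-p(t)\rangle\ge0.$$

By (1), the set $\{t:\lambda(t)\le h\}$ is an initial interval $[0,D_h)$.

**Lemma 3.2.** *Let $c_0=3$ in (PPA) and $c_0=4/(1-\alpha)$ in (AV). In every block of speed $\nu$,*

$$\Big\|p(s)-p(t)-\int_s^tv\Big\|\le3\nu\lambda(t)\qquad(s\le t),\tag{11}$$

$$\sum_{k,k+1\in I}\|v^{k+1}-v^k\|^2\le c_0\nu^2,\tag{12}$$

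$$\int_0^{D_h-a}\mu(t,t+a)\,dt\le c_0\nu^2h^2\qquad(0<a\le\min\{h,D_h\}).\tag{13}$$

**Proof.** Consider (PPA) first. Let $\theta(t)\in(0,\lambda(t)]$ be the time remaining in the step that contains $t$. If $s\le t$ lie in steps $i$ and $j$, then

$$\int_s^tv=p(s)-p(t)+\theta(s)v(s)-\theta(t)v(t)+e(s,t),\qquad e(s,t):=\sum_{k=i}^{j-1}e^k.\tag{14}$$

Together with (1) and (7), this gives (11). Summing (10) gives (12). Also by (10), the increases of $\|v(\cdot)\|^2$ sum to at most $\nu^2/2$, so its total variation is at most $2\nu^2$.

For (13), put $w(t):=\int_t^{t+a}v$, and mark values at $t+a$ with primes. We have $\theta,\theta'\in(0,h]$ and

$$\langle v-v',\theta v-\theta'v'\rangle=\tfrac{\theta+\theta'}2\|v-v'\|^2+\tfrac{\theta-\theta'}2\big(\|v\|^2-\|v'\|^2\big).$$

Hence (14) yields, for almost every $t$,

$$-\tfrac12\tfrac d{dt}\|w\|^2=\langle v-v',w\rangle\ge\mu(t,t+a)-\tfrac h2\big|\|v\|^2-\|v'\|^2\big|-2\nu\|e(t,t+a)\|.$$

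Each jump of $\|v\|^2$, and each $e^k$, affects a set of times $t$ of measure at most $a$. The errors involved have $\lambda_k\le h$. Integration therefore bounds the left side of (13) by $(\frac12+1+1)\nu^2h^2$.

In (AV), (11) is immediate. Write $\mu_{ij}:=\langle v^i-v^j,z^i-z^j\rangle$. Averagedness gives $\|v^i-v^j\|^2\le2\alpha\mu_{ij}$, so

$$\|z^{i+1}-z^{j+1}\|^2\le\|z^i-z^j\|^2-2(1-\alpha)\mu_{ij}.$$

For each integer $q\ge0$, telescoping gives

$$\sum_{k,k+q\in I}\mu_{k,k+q}\le\frac{\nu^2q^2}{2(1-\alpha)}.$$

Taking $q=1$ proves (12). In (13) we have $h\ge1$, and only $q=\lfloor a\rfloor$ and $q=\lceil a\rceil$ occur. Both are at most $2h$, which proves (13). □

### 3.2 Long blocks contain vortices

**Proposition 3.1.** *There is a constant $C$, depending only on $n$ and $c_0$, with the following property. Consider a block $I$ of speed $\nu$ and duration $D$. Assume that, for $k\in I$, the points $p^k$ lie in a ball of radius $r$ and $\lambda_k\|v^k\|\le2r$. Then there are a finite set $\mathcal H$ of powers of 2 and, for each $h\in\mathcal H$, a strong $(\nu,h,\ell_h)$-vortex made of points $(p^k,v^k)$, $k\in I$, such that*

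$$\nu h\le Cr,\qquad\ell_h\le C\nu h^2/\lambda_0,\qquad\nu D\le C\Big(r+\sum_{h\in\mathcal H}\ell_h\Big).\tag{15}$$

**Proof.** We write $|\cdot|$ for Lebesgue measure and allow $C$ to change from line to line. Every step has length at most $8r/\nu$. So (11) gives $\|\int_s^tv\|\le26r$ for all $s,t$. Put $H:=208r/\nu$.

*Step 1: the path turns at some scale.* Fix $t\in[0,D-H)$ and let

$$u(\tau):=\frac1{\nu\tau}\int_t^{t+\tau}v,\qquad0<\tau\le H.$$

This function is continuous, with $\|u\|\le1$. Moreover $\|u(\tau)\|\ge1/4$ for small $\tau$, and $\|u(H)\|\le1/8$. We claim that there are $0<\sigma<\tau\le H$ with

$$|\langle u(\sigma)-u(\tau),u(\tau)\rangle|\ge\beta.\tag{16}$$

Suppose not, and put $g:=3/(64(n+1))$. By continuity, $u$ takes values $u_0,\dots,u_{n+1}$ at increasing arguments with $\|u_i\|^2=1/16-ig$. For $i\le j$, the number $\langle u_i,u_j\rangle$ is within $\beta$ of $\|u_j\|^2$. So the Gram matrix of the $n+1$ vectors $u_{i-1}-u_i$ differs from $g$ times the identity by at most $4\beta$ in each entry. Since $4\beta(n+1)<g$, this matrix is nonsingular. That is impossible in $\mathbb R^n$.

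For each $t$, fix such $\sigma$ and $\tau$. By (16), $v$ has oscillation at least $\beta\nu$ on $W:=[t,t+\tau]$. Let $K:=192/\beta$, which is an integer. Call $t$ *coarse* if $\lambda(t+\tau)>\tau/K$, and *fine* otherwise.

*Step 2: the coarse times have outer measure at most $Cr/\nu$.* Suppose first that $t$ is coarse and $\lambda(t+\tau)\le2\lambda(t)$. Then $v$ has at most $2K+1$ jumps in $(t,t+\tau]$. So one of the next $2K+1$ step boundaries carries a jump of size at least $\beta\nu/(2K+1)$. By (12), the block contains at most $C$ jumps of that size. These times $t$ therefore lie in at most $C$ steps, each of length at most $8r/\nu$.

Suppose next that $t$ is coarse and $\lambda(t+\tau)>2\lambda(t)$. Choose $q\in\mathbb Z$ with $2^q\le\lambda(t+\tau)<2^{q+1}$. Then $\lambda(t)<2^q$, so $t$ precedes the first time at which $\lambda(\cdot)\ge2^q$ by at most $\tau<2^{q+1}K$. Summing over $2^q\le8r/\nu$ bounds the outer measure of these times by $32Kr/\nu$.

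*Step 3: fine times give many turning triples.* For a power $h$ of 2 in $[\lambda_0,4H]$, let $\Theta_h$ be the set of $(s_0,s_1,s_2)\in[0,D_h)^3$ such that, for all $i,j$,

$$|s_i-s_j|\le h,\qquad\|p(s_i)-p(s_0)\|\le\nu h,\qquad|\langle v(s_1)-v(s_0),p(s_2)-p(s_0)\rangle|\ge2\eta\nu^2h.\tag{17}$$

Let $E_h$ be the set of $s_0$ whose section in $\Theta_h$ has area at least $\eta^2h^2$.

Let $t$ be fine, and let $h$ be the power of 2 with $2\tau\le h<4\tau$. Then $h\in[\lambda_0,4H]$ and $W\subset[0,D_h)$. The function

$$f(s_0):=\langle v(s_0)/\nu-u(\tau),u(\tau)\rangle$$

is bounded by 2 in absolute value. By (16), $|f(s_0)|\ge\beta/2$ on at least a fraction $\beta/4$ of $[t,t+\sigma]$.

Fix such an $s_0$. The number $f(s_0)$ is the mean over $s_1\in W$ of $\langle v(s_0)-v(s_1),u(\tau)\rangle/\nu$. So at least a fraction $\beta/8$ of the points $s_1\in W$ satisfy

$$\Big|\Big\langle v(s_0)-v(s_1),\int_t^{t+\tau}v\Big\rangle\Big|\ge\beta\nu^2\tau/4.$$

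For each such $s_1$, one endpoint $s_*$ of $W$ satisfies

$$\Big|\Big\langle v(s_0)-v(s_1),\int_{s_0}^{s_*}v\Big\rangle\Big|\ge\beta\nu^2\tau/8.$$

Replace $s_*$ by any $s_2\in W$ with $|s_2-s_*|\le\beta\tau/64$. Then replace the integral by $p(s_0)-p(s_2)$, using (11) and $\lambda(\cdot)\le\tau/K$ on $W$. Each replacement changes the inner product by at most $\beta\nu^2\tau/32$. What remains is at least $\beta\nu^2\tau/16\ge2\eta\nu^2h$.

The other conditions in (17) follow from $h\ge2\tau$ and (11). The pairs $(s_1,s_2)$ obtained in this way have area at least $\beta^2\tau^2/512\ge\eta^2h^2$. Thus $s_0\in E_h$.

Every fine time is therefore the left endpoint of a closed interval of length at most $H$ in which $\bigcup_hE_h$ has density at least $\beta/4$. The Vitali covering lemma provides disjoint intervals of this family whose fivefold dilates cover all fine times. With Step 2, we obtain

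$$D\le Cr/\nu+\frac{20}\beta\sum_h|E_h|.\tag{18}$$

*Step 4: selecting vortices.* Each element of $\Theta_h$ defines a triple $((p(s_i),v(s_i)))_i$. By (13), the integral of its defect over $\Theta_h$ is at most

$$3\cdot2h\cdot2h\cdot c_0\nu^2h^2=12c_0\nu^2h^4.$$

Also $|\Theta_h|\ge\eta^2h^2|E_h|$. Set

$$\ell_h:=\frac{\eta^2\nu|E_h|}{12c_0}.$$

If $\ell_h>0$, some triple $P$ from $\Theta_h$ satisfies $\ell_h\Delta(P)\le\nu^3h^2$.

Let $\mathcal H$ consist of the scales with $\ell_h\ge\nu h/(2\eta)$. For these scales $\Delta(P)\le2\eta\nu^2h$, so $P$ is a strong $(\nu,h,\ell_h)$-vortex by (4) and (17). The other scales contribute at most $\sum_h\nu h/(2\eta)\le Cr$ to $\sum_h\ell_h$. Hence (18) gives the last inequality in (15). The first follows from $h\le4H$.

*Step 5: damping by the discrete steps.* Let $s_0\in E_h$. By (17), there is $s_1$ within $h$ of $s_0$ with $\|v(s_1)-v(s_0)\|\ge2\eta\nu$. At most $2h/\lambda_0$ jumps of $v$ lie between them. So the squares of the jumps within distance $h$ of $s_0$ sum to at least $2\eta^2\nu^2\lambda_0/h$. Integrating over $s_0\in E_h$ and using (12), we get

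$$|E_h|\le\frac{c_0h^2}{\eta^2\lambda_0}.$$

This gives the middle inequality in (15). □

### 3.3 Convergence results

When $T$ is tame, we can apply Proposition 2.1 to these vortices, after enlarging the ball by a constant factor. In the setting of Proposition 3.1, this gives

$$\nu D\le C\Big(r+\max_{h\in\mathcal H}\ell_h\Big),\tag{19}$$

where $C$ depends only on $G$ and $c_0$.

We divide the sequence into *phases*. Fix $j_0\in\mathbb Z$ with $2^{-j_0-1}\ge R$. For $j\ge j_0$, let $k_j$ be the first index with $\|v^k\|\le2^{-j-1}$, and let $k_j=\infty$ if there is none. Phase $j$ is

$$I_j:=\{k:\ k_j\le k<k_{j+1}\}.$$

By (9), every nonempty finite initial part of $I_j$ is a block of speed $2^{-j}$. An index that belongs to no phase has $v^k=0$.

**Theorem 3.1. (Finite Length)** *Let $T$ be tame, with $Z\ne\emptyset$. In both (PPA) and (AV),*

$$\sum_k\|z^{k+1}-z^k\|<\infty,\qquad\sum_k\lambda_k\|v^k\|<\infty,\qquad\|v^k\|=o(1/t_{k+1}),$$

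*and $z^k$ converges to some $\bar z\in Z$. In (AV), and in (PPA) with $\delta_k\equiv0$, both sums are bounded uniformly over starting points in any bounded set.*

**Proof.** All constants below depend only on $G$, $R$, $c_0$ and $\lambda_0$.

Consider a block of speed $\nu=2^{-j}$ in the setting of Proposition 3.1, and put $h_*:=\max\{\tau_0,\nu^{-1/3}\}$. For $h<h_*$, (15) gives $\ell_h\le C(\nu+\nu^{1/3})$. For $h\ge h_*$, Proposition 2.2(a) gives $\ell_h\le Cr+\psi(h_*)$. Thus (19) becomes

$$\nu D\le C_*r+\omega_j,\qquad\omega_j:=C\Big(2^{-j}+2^{-j/3}+\psi\big(\max\{\tau_0,2^{j/3}\}\big)\Big).\tag{20}$$

The properties of $\psi$ imply $\sum_{j\ge j_0}\omega_j<\infty$.

Fix an integer $q\ge1$ with $2^{-q}C_*\le1/2$. Let the block be an initial part of phase $j$, and let $x$ be a point of $Z(2^{-j-q})$ nearest to $z^{k_j}$. By (8), all points $z^k$ and $z^k-\lambda_kv^k$ of the block lie in the ball about $x$ of radius

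$$r:=\mathrm{dist}\big(z^{k_j},Z(2^{-j-q})\big)+2^{-q}\nu D+\sum_{k\in I_j}\|e^k\|.$$

This radius is finite, since $\sum_k\|e^k\|\le2R\sum_k\epsilon_k\le R$. It satisfies the hypotheses of Proposition 3.1. Insert it in (20), absorb the term $2^{-q}C_*\nu D$ into the left side, and let the block exhaust the phase. We obtain

$$\sum_{k\in I_j}\lambda_k\|v^k\|\le2C_*\Big(\mathrm{dist}\big(z^{k_j},Z(2^{-j-q})\big)+\sum_{k\in I_j}\|e^k\|\Big)+2\omega_j.\tag{21}$$

For the first nonempty phase, the distance in (21) is at most $2R$. For any later one, let $j'<j$ be the preceding nonempty phase. Then $p^{k_j-1}\in Z(2^{-j'})$, and in both schemes

$$\mathrm{dist}\big(z^{k_j},Z(2^{-j-q})\big)\le\|e^{k_j-1}\|+2^{-j'}+\sum_{i=j'}^{j+q-1}\zeta_i.$$

Each $\zeta_i$ occurs for at most $q+1$ phases. Summing (21) and using Lemma 2.1 therefore bounds $\sum_k\lambda_k\|v^k\|$ by a constant. By (7), the length is bounded as well. For exact steps, no iterations are discarded and one $R$ serves for a whole bounded set of starting points. This proves the uniformity.

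Finally, (9) gives

$$(t_{k+1}-t_i)\|v^k\|\le2\sum_{l\ge i}\lambda_l\|v^l\|\qquad(i\le k).$$

Letting first $k$ and then $i$ tend to infinity shows that $t_{k+1}\|v^k\|\to0$. The sequences $z^k$ and $p^k$ have the same limit, and it lies in $Z$ because the graph of $T$ is closed. □

If $T$ is polynomially tame, then at each $\bar z\in Z$ there are $\kappa>0$ and $\gamma\in(0,1)$ such that

$$\mathrm{dist}(x,Z)\le\kappa\|w\|^\gamma\quad\text{whenever }w\in T(x)\text{ and }(x,w)\text{ is near }(\bar z,0).\tag{22}$$

Indeed, for $R>\|\bar z\|$, the function $s\mapsto\max_{x\in Z(s)}\mathrm{dist}(x,Z)$ is definable and tends to zero with $s$ by compactness. So (D3) applies.

**Theorem 3.2. (Rate of Convergence)** *Let $T$ be polynomially tame, with $Z\neq\emptyset$, and let $\{z^k\}$ be generated by (PPA) or (AV), with limit $\bar z$. There is $C$ such that*

$$\|v^k\|\le\frac{C\,\mathrm{dist}(z^i,Z)}{t_{k+1}-t_i}\qquad\text{for all sufficiently large }i\text{ and all }k\ge i.\tag{23}$$

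*If also $\sup_k\lambda_{k+1}/\lambda_k<\infty$, then for every $\gamma\in(0,1)$ for which (22) holds,*

$$\|z^k-\bar z\|=O\big(t_k^{-\gamma/(1-\gamma)}\big),\qquad\|v^k\|=O\big(t_k^{-1/(1-\gamma)}\big).\tag{24}$$

**Proof.** Write $d_k:=\mathrm{dist}(z^k,Z)$. Applying (9) with the zero nearest to $z^i$ gives $\|z^i-\bar z\|\le3d_i$. If $d_i=0$, the sequence is constant from index $i$ on, and there is nothing to prove.

Divide the tail that starts at index $i$ into phases. By (8) and (9), each of its blocks satisfies the hypotheses of Proposition 3.1 with the ball of radius $r=6d_i$ about $\bar z$. For $h\ge\tau_1$, Proposition 2.2(b) and (15) give $\ell_h\le Cr$. For $h<\tau_1$, the same bound follows from (15) and $\nu\le8r/\lambda_0$.

By (19), phase $j$ has duration at most $Cd_i2^j$, with $C$ independent of $i$ and $j$. If $k$ lies in phase $j$, summing over this phase and the earlier ones gives

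$$t_{k+1}-t_i\le2Cd_i2^j\le2Cd_i/\|v^k\|.$$

This proves (23).

For (24), put $\varrho:=\gamma/(1-\gamma)$, so that $\gamma(1+\varrho)=\varrho$. In both schemes, for large $k$,

$$d_k\le\kappa\|v^{k-1}\|^\gamma+\epsilon_{k-1}d_{k-1}.$$

Let $i<k$ be the largest index with $t_i\le t_k/2$. Then $i\to\infty$ with $k$, and $t_k/t_i$ is bounded by the assumption on $\lambda_k$. By (9) and (23),

$$d_k\le C(d_i/t_k)^\gamma+2\epsilon_{k-1}d_i.$$

Hence $a_k:=d_kt_k^\varrho$ satisfies $a_k\le C'a_i^\gamma+a_i/2$ for all large $k$. Since $\gamma<1$, induction shows that $\{a_k\}$ is bounded. This is the first estimate in (24). The second follows from (23) with the same $i$. □

**Remark 3.1.** The exponents in (24) cannot be improved in general. For rational $\gamma$ and exact steps with $\lambda_k\equiv1$, they are attained by $T(x)=\mathrm{sign}(x)|x|^{1/\gamma}$ on $\mathbb R$.

**Remark 3.2.** Let $x^\perp$ denote the rotation of $x\in\mathbb R^2$ by a right angle. For $T(x)=\omega x^\perp$, $\lambda_k\equiv1$ and $\|z^0\|=1$, the exact PPA has length of order $1/\omega$ as $\omega\downarrow0$. So the constants must depend on the operator, in agreement with [12]. The flow $\dot x=-T(x)$ of the same operator has infinite length. Theorem 3.1 is therefore specific to discrete time.

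### 3.4 The role of tameness

**Proposition 3.2.** *For every positive sequence $\varepsilon_k\to0$, there is a globally Lipschitz $C^1$ monotone map $T:\mathbb R^2\to\mathbb R^2$ with $Z=\{0\}$ such that the exact PPA with $\lambda_k\equiv1$ and $\|z^0\|=1$ satisfies*

$$\|z^k-z^{k-1}\|\ge\varepsilon_k/\sqrt k\quad\text{for infinitely many }k.$$

*For $\varepsilon_k=k^{-1/4}$, this sequence of iterates has infinite length.*

**Proof.** Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, with $0\le\chi'\le2$. Writing $s=\|x\|$, put

$$S(x):=\chi(s)^2x^\perp+4\chi(s)\,x/s,\qquad S(0):=0.$$

In the polar frame, the symmetric part of the Jacobian of $S$ has diagonal entries $4\chi'$ and $4\chi/s$, and off-diagonal entry $s\chi\chi'$. It is positive semidefinite because $s^3\chi\chi'\le16$. Thus $S$ is smooth and monotone, and its Jacobian is bounded.

Take $0<\omega_1\le1/100$ and $0<\omega_{j+1}\le\omega_j/2$. Set $r_0=1$, $r_j=\omega_jr_{j-1}$, and

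$$T(x):=\sum_{j\ge1}\omega_jr_jS(x/r_j)=:\Omega(s)\,x^\perp+B(s)\,x/s.$$

This map is monotone, Lipschitz and $C^1$, and it vanishes only at the origin. Both $\Omega$ and $B$ are nondecreasing. For $s\in[r_{j-1}/2,r_{j-1}]$,

$$\omega_j\le\Omega(s)\le2\omega_j,\qquad B(s)\le8\omega_j^2r_{j-1}.$$

Since $z^k=z^{k+1}+T(z^{k+1})$, we have $\|z^k\|=\Phi(\|z^{k+1}\|)$, where

$$\Phi(s):=\big((s+B(s))^2+s^2\Omega(s)^2\big)^{1/2}.$$

The function $\Phi$ is strictly increasing, and $\Phi(s)\le s+10\omega_j^2r_{j-1}$ on the interval above. Induction gives

$$\|z^k\|\ge r_{j-1}(1-10k\omega_j^2)\qquad\text{for }k\le m_j:=\lfloor1/(20\omega_j^2)\rfloor.$$

At $k=m_j$, therefore,

$$\|z^k-z^{k-1}\|=\|T(z^k)\|\ge\frac{\omega_jr_{j-1}}2\ge\frac{r_{j-1}}{10\sqrt k}.$$

It remains to choose the $\omega_j$ successively so small that $\varepsilon_{m_j}\le r_{j-1}/10$. The last assertion follows because the step lengths are nonincreasing. □

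## 4 Applications

### 4.1 The primal-dual form for nuclear norm minimization

Let $\mathcal Q^*$ be the dual cone of $\mathcal Q$, let $\mathcal N_{\mathcal Q^*}$ be its normal cone mapping, and let $\|\cdot\|_2$ be the spectral norm. The dual of (3) is

$$\max\{\langle b,y\rangle:\ y\in\mathcal Q^*,\ \|\mathcal A^*(y)\|_2\le1\}.$$

The primal-dual form is the PPA for

$$\mathcal T_l(X,y):=\big(\partial\|X\|_*-\mathcal A^*(y)\big)\times\big(\mathcal A(X)-b+\mathcal N_{\mathcal Q^*}(y)\big),$$

whose zeros are the KKT points. The error criterion in (2) can be enforced by a computable test; see [20, (65b) and Proposition 3.2]. We measure infeasibility and the duality gap by

$$\mathcal E(X,y):=\mathrm{dist}(\mathcal A(X)-b,\mathcal Q)+\mathrm{dist}(y,\mathcal Q^*)+\big(\|\mathcal A^*(y)\|_2-1\big)_++\big|\|X\|_*-\langle b,y\rangle\big|.$$

The KKT points are the components $(X,y)$ of the solutions of

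$$\begin{gathered}\begin{bmatrix}W_1&X\\X^T&W_2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}I&\mathcal A^*(y)\\\mathcal A^*(y)^T&I\end{bmatrix}\succeq0,\\ \mathcal A(X)-b\in\mathcal Q,\qquad y\in\mathcal Q^*,\qquad\mathrm{Tr}\,W_1+\mathrm{Tr}\,W_2=2\langle b,y\rangle.\end{gathered}\tag{25}$$

After writing the second order cone constraints with arrow matrices and eliminating the equations, (25) becomes a single linear matrix inequality.

We use Sturm's theorem [23]. A feasible linear matrix inequality has a finite singularity degree, which is the least number of facial reduction steps it needs. If this degree is at most $d$, then on bounded sets a violation of size $\varepsilon\le1$ implies a distance $O(\varepsilon^{2^{-d}})$ to the solution set.

**Theorem 4.1. (Primal-Dual Form)** *Assume that (3) has a KKT point, and let $d\ge1$ be an upper bound on the singularity degree of (25). Let $\{(X^k,y^k)\}$ satisfy (1)–(2) for $\mathcal T_l$, with $\sup_k\lambda_k<\infty$. Then the sequence has finite length and converges to a KKT point $(\overline X,\overline y)$. With $\varrho=1/(2^d-1)$,*

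$$\|(X^k,y^k)-(\overline X,\overline y)\|=O(k^{-\varrho}),\qquad\mathcal E(X^k,y^k)=O(k^{-1-\varrho}).$$

**Proof.** The graph of $\mathcal T_l$ is semialgebraic. Let $(U,u)\in\mathcal T_l(X,y)$. Then $\mathcal A^*(y)+U\in\partial\|X\|_*$ and $y\in\mathcal Q^*$, and the vector $\mathcal A(X)-b-u$ lies in $\mathcal Q$ and is orthogonal to $y$. Consequently,

$$\|\mathcal A^*(y)\|_2\le1+\|U\|,\qquad\|X\|_*-\langle b,y\rangle=\langle U,X\rangle+\langle u,y\rangle.$$

Thus $\mathcal E(X,y)=O(\|(U,u)\|)$ on bounded sets.

With $W_1=(XX^T)^{1/2}$ and $W_2=(X^TX)^{1/2}$, the violation of (25) is $O(\mathcal E(X,y))$. Projecting onto the linear equations in (25) moves the point by an amount of the same order. So Sturm's theorem gives (22) with $\gamma=2^{-d}$.

Now apply Theorems 3.1 and 3.2, noting that $t_k$ is of order $k$. Since $\mathcal E$ is Lipschitz continuous and $\lambda_k$ is bounded,

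$$\mathcal E(z^{k+1})\le\mathcal E(p^k)+O(\|e^k\|)=O(\|v^k\|).$$

This gives the last estimate. □

### 4.2 Splitting methods

The following iteration maps are averaged:

- the Douglas–Rachford map of two maximal monotone operators, with a fixed relaxation parameter in $(0,2)$ [1, 11];
- the forward-backward map of a maximal monotone operator and a $c$-cocoercive map, with a fixed step in $(0,2c)$ [1];
- a composition of finitely many projections onto nonempty closed convex sets [1];
- the primal-dual hybrid gradient map with unit extrapolation, in its natural Euclidean metric, when the product of the two steps and the squared norm of the coupling matrix is less than 1 [13].

**Corollary 4.1.** *Let $N$ be one of these maps, built from semialgebraic data, and assume that $N$ has a fixed point. Then every sequence $z^{k+1}=N(z^k)$ has finite length, and $\|z^{k+1}-z^k\|=O(k^{-1-\varrho})$ for some $\varrho>0$.*

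**Proof.** The map $N$ is semialgebraic by (D1). A linear change of variables makes the metric standard. Apply Theorems 3.1 and 3.2 in case (AV). □

The two-block alternating direction method of multipliers with unit dual step is a Douglas–Rachford iteration [11]. The corollary therefore covers its fixed-point residual on every semidefinite program that has a KKT point.

## 5 Conclusions and discussions

For a fixed tame monotone operator with a zero, the PPA under (1)–(2) has finite length and an $o(1/k)$ residual. In the semialgebraic case with bounded parameters, an error bound yields the same rate exponents as it does for a gradient. For nuclear norm minimization, this removes the square-root loss that separated the analysis of the primal-dual form from that of the other two forms.

Several questions remain. The constants come from definable selections and are not explicit, so it would be useful to estimate them for structured problems such as matrix completion. Our proof uses nondecreasing parameters and summable relative errors, and it does not cover summable absolute errors alone. We also do not know whether the length remaining after iteration $k$ is always $O(\mathrm{dist}(z^k,Z))$ for a semialgebraic operator.
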